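# The Minimax Accuracy–Information Tradeoff for Loss-Difference Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-difference conditional mutual information (ld-CMI) quantifies how well a training point can be told from a held-out point by the difference of their losses. Yueksel (2026) proved that excess risk $\varepsilon$ forces it to be large for regularized linear predictors. That theorem requires a sample size $n$ of the optimal order $n_\varepsilon$ and a dimension $d\gtrsim n$, and it concerns a worst-case distribution. We determine the tradeoff beyond this regime. Under Gaussian noise of standard deviation $\tau$, the least worst-case ld-CMI of an accurate proper learner has order
$$\frac{n_\varepsilon}{1+n/d+(n/n_\varepsilon)(\tau/\varepsilon)^2}.$$
This holds in every dimension for the affine link, and under a much weaker dimension condition for curved links such as the logistic loss. An observer who combines all pairs and knows the candidates faces a second, larger rate, which we also determine. For each accurate learner the lower bounds hold at all distributions outside a set of prior mass $3e^{-cdn_\varepsilon/n}$, although no single distribution is hard for all learners. These results close the logarithmic dimension gap and answer the single-distribution question left open in that work. They hold uniformly in the regularization strength. For the quadratic ridge loss we also find the asymptotically exact constant.

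## 1 Introduction

Conditional mutual information (CMI) bounds explain generalization through a membership experiment (Steinke and Zakynthinou, 2020). One draws $n$ pairs of candidates $\widetilde Z$, trains on one member of each pair as dictated by fair bits $U$, and asks how much the outcome reveals about $U$. The ld-CMI of Wang and Mao (2023) exposes only one number per pair, the difference $X_i$ of its two losses. A lower bound on it therefore passes to the information in the losses and in the model. How small can an accurate learner make it when data are plentiful or the dimension is low? And is the leakage confined to a few distributions?

Table 1 lists the known answers. Most concern the model $\widehat\theta$, and so give no lower bound for its losses. The exception is the theorem of Yueksel (2026), which treats linear predictors with a smooth convex link and a regularizer of power $r\ge2$. For $n\asymp n_\varepsilon=\varepsilon^{-2+2/r}$ and $d\gtrsim n$, it gives worst-case information $\Theta(n/(1+(\tau/\varepsilon)^2))$. That paper lists the restriction on $n$ as a limitation. It leaves open the range $n/\log n\lesssim d\lesssim n$ and the existence of bounds at a single law.

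**Table 1: Lower Bounds for Every Accurate Learner.**

| Work | Quantity and order | Regime |
|---|---|---|
| Attias et al. (2024) | model CMI, $\Omega(\varepsilon^{-2})$ or $\Omega(\varepsilon^{-1})$ | $d\gtrsim n^2\log n$; worst law |
| Feldman et al. (2026) | $I(\widehat\theta;S_n)$, $\Omega(d/(n\alpha^2))$, tight | Boolean means with error $\alpha$; prior average |
| Yueksel (2026) | noisy loss differences, $\Theta(n/(1+(\tau/\varepsilon)^2))$ | $n\asymp n_\varepsilon\lesssim d$; prior average |
| This paper | noisy loss differences, (1), tight | general $n$ and $d$; most laws |

We find that there are two rates, which coincide when $d\gtrsim n$. Let $Y=X+\tau G$ with $G$ standard Gaussian. Take the infimum over accurate proper learners and the supremum over product laws on the scaled sign cube. Under the conditions of Theorem 3,
$$
\begin{aligned}
\inf\sup\ \sum_iI(Y_i;U_i\mid\widetilde Z)&\asymp\frac{n_\varepsilon}{1+\frac nd+\frac{n}{n_\varepsilon}(\frac\tau\varepsilon)^2},\\
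\inf\sup\ I(Y;U\mid\widetilde Z)&\asymp\frac{n_\varepsilon}{1+\frac nd+\frac{\min\{n,d\}}{n_\varepsilon}(\frac\tau\varepsilon)^2}.
\end{aligned}\tag{1}
$$

The paper contributes the following.

- The two rates (1), under a condition on the regularizer at one scale only (Theorem 3). The condition covers power regularizers, no regularizer, and ridge penalties whose strength varies with $n$.
- A necessary and sufficient condition for range-scaled ld-CMI bounds to be able to vanish (Section 4).
- A proof that works at individual laws (Section 5). We show that fingerprinting survives conditioning the prior on an exponentially small set. We also control the nonlinear part of the link by cancellation between training and held-out points.
- Limits to further improvement (Section 6). Any prescribed law can be made harmless, and in very low dimension a strongly convex link has a different noiseless rate, which we determine.
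- The exact constant $d/(8\varepsilon n)$ for the quadratic ridge loss at large sample sizes (Section 7).

### 1.1 Related Work

The setting and the strategy of turning moments of $X$ into information come from Yueksel (2026). For the affine link with regularizer $\|\theta\|^r/r$ and $d\gtrsim n_\varepsilon$, Appendix G.1 of that paper already yields the first lower bound in (1) on prior average, and its Proposition 11 matches it in one special case.

Feldman et al. (2026), improving on Livni (2023), determine the information that a mean estimator carries about its whole sample. With $\alpha^2=1/n_\varepsilon$ their rate is $dn_\varepsilon/n$. For $n\ge d$, (1) shows that this order is already present in the individual loss differences. Voitovych et al. (2025) bound the number of traceable training points. Sefidgaran et al. (2025) avoid CMI lower bounds by projecting and quantizing the model. Fingerprinting arguments for estimation go back to Bun et al. (2014), and the beta-prior identity that we extend is due to Steinke and Ullman (2017).

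## 2 Setting

We measure information in nats. Let $W$ be the closed unit ball of $\mathbb R^d$. For $p\in[-1,1]^d$, let $D_p$ be the product law on $\{\pm1/\sqrt d\}^d$ with mean $\mu=\mu_p=p/\sqrt d$. The loss is $f(\theta,z)=g(\theta)+\phi(\langle\theta,z\rangle)$, the risk under $D_p$ is $F_p$, and $\theta_p^*$ is a fixed minimizer of $F_p$ on $W$. A *learner* is a measurable map from a sample $S_n$ and an independent seed $R$ to $\widehat\theta\in W$. It is *accurate* if $\mathbb E_pF_p(\widehat\theta)-F_p(\theta_p^*)\le\varepsilon$ for every $p$.

The candidates $\widetilde Z=(Z_{j,i})_{j\in\{0,1\},\,i\le n}$ are i.i.d. from $D_p$, and $U$ is an independent uniform element of $\{0,1\}^n$. The sample consists of the points $Z_i^{\rm tr}=Z_{U_i,i}$, with mean $\bar Z$. The *ghosts* $Z_i^{\rm gh}=Z_{1-U_i,i}$ are independent of $(S_n,R)$. Put $\sigma_i=1-2U_i$, and let $\Delta$ be the $n\times d$ matrix with rows $\Delta_i=Z_{1,i}-Z_{0,i}$. Then $\sigma_i\Delta_i=Z_i^{\rm gh}-Z_i^{\rm tr}$.

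**Definition 1 (Release and information).** Let $\Phi(\theta)_i=f(\theta,Z_{1,i})-f(\theta,Z_{0,i})$. The release is $X=\Phi(\widehat\theta)$, and $Y=X+\tau G$ with $G\sim\mathcal N(0,I_n)$ independent. Set
$$
\begin{aligned}
\mathcal I^{\rm ind}&=\sum_iI(Y_i;U_i),&\mathcal I^{\rm ld}&=\sum_iI(Y_i;U_i\mid\widetilde Z),\\
\mathcal I^{\rm joint}&=I(Y;U),&\mathcal I^{\rm cand}&=I(Y;U\mid\widetilde Z).
\end{aligned}
$$

The quantity $\mathcal I^{\rm ld}$ is the summed ld-CMI. Independence of the bits and data processing give
$$\mathcal I^{\rm ind}\le\mathcal I^{\rm ld},\ \mathcal I^{\rm joint}\le\mathcal I^{\rm cand}\le I(\widehat\theta;U\mid\widetilde Z).\tag{2}$$

**Assumption 2 (Link and regularizer).** On $[-1,1]$ the link $\phi$ is convex and differentiable, $b=-\phi'(0)>0$, $|\phi'|\le L$, and $\phi'$ is $H$-Lipschitz. The regularizer $g:W\to[0,\infty)$ is continuous and convex, with $g(0)=0$. Write $J_g(\theta,\theta')=g(\theta)+g(\theta')-2g((\theta+\theta')/2)$. For some $A\ge1$ and some radius $\rho\in[\sqrt\varepsilon,1]$,
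$$g(\theta)\le A\varepsilon\ \text{ if }\|\theta\|\le\rho,\qquad \|\theta-\theta'\|^2\le A\rho^2\Big(1+\frac{J_g(\theta,\theta')}\varepsilon\Big)\ \text{ on }W.\tag{3}$$

We put $n_\varepsilon=(\rho/\varepsilon)^2\ge1/\varepsilon$ and $\ell=\ln(1/\varepsilon)$, and we extend $\phi$ affinely outside $[-1,1]$. Positive constants $c,C$, and those hidden in $\asymp$, depend only on $b,L,H,A$.

The class of Yueksel (2026) satisfies Assumption 2 with $\rho=\varepsilon^{1/r}$, and hence with the same $n_\varepsilon$. In that class $g(\theta)\le a_+\|\theta\|^r$, and the Bregman divergence of $g$ at distance $s$ is at least $a_-s^r$. Adding the two divergences from the midpoint gives $J_g\ge2^{1-r}a_-s^r$, and (3) follows from $s^2\le\rho^2(1+s^r/\varepsilon)$.

The penalty $g=\lambda\|\theta\|^2/2$ satisfies (3) with $A=4$ and $\rho^2=\varepsilon/\max\{\lambda,\varepsilon\}$ for every $\lambda\in[0,1]$. So our constants are uniform from ridge regularization down to no regularization.

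## 3 Main result

Define the profiles
$$\Psi_t=\frac{n_\varepsilon}{1+n/d+t\tau^2/\rho^2}.$$
The two rates in (1) are $\Psi_n$ and $\Psi_{\min\{n,d\}}$. Let $\Pi$ be the beta prior of Section 5.1, which does not depend on the learner, on $n$ or on $\tau$.

**Theorem 3 (Minimax tradeoff).** *Under Assumption 2 there are $\varepsilon_0,c,C>0$ and $C_0\ge1$, depending only on $b,L,H,A$, such that the following holds for $\varepsilon\le\varepsilon_0$ and all $n,d\ge1$. Call $(n,d)$ admissible if*
$$H=0\qquad\text{or}\qquad d\ge\max\{\varepsilon n_\varepsilon,\ C_0\varepsilon^2\ell\,n\}.\tag{4}$$

*(i) Let $(n,d)$ be admissible. For every accurate learner there is a set $\mathcal P\subseteq[-1,1]^d$ with*
$$\Pi(\mathcal P)>0\qquad\text{and}\qquad\Pi(\mathcal P)\ge1-3\exp(-c\,d\,n_\varepsilon/n)$$
*such that $\mathcal I^{\rm ind}\ge c\Psi_n$ at every $p\in\mathcal P$ and every $\tau\ge0$. If $H=0$ or $n\le\max\{d,e^{1/\varepsilon}\}$, then also $\mathcal I^{\rm cand}\ge c\Psi_{\min\{n,d\}}$ at all these $p$ and $\tau$.*

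*(ii) Let $n\ge Cn_\varepsilon$, with $d$ arbitrary. For every $\tau\ge0$, some accurate learner has $\mathcal I^{\rm ld}\le C\Psi_n$ and $\mathcal I^{\rm cand}\le C\Psi_{\min\{n,d\}}$ at every $p$. At $\tau=0$ the same bound holds for $I(\widehat\theta;U\mid\widetilde Z)$.*

*(iii) Let $(n,d)$ be admissible. Every accurate learner has $\mathcal I^{\rm cand}\le C\min\{n,(1+n/d)\rho^2/\tau^2\}$ at every $p$ and every $\tau\ge0$.*

When $n\asymp n_\varepsilon\lesssim d$, condition (4) holds for small $\varepsilon$, and the bounds of (i) and (iii) both have order $n/(1+(\tau/\varepsilon)^2)$. This recovers the main theorem of Yueksel (2026), now at all laws outside a set of prior mass $e^{-\Omega(d)}$.

For curved links, the condition $d\ge\varepsilon n_\varepsilon$ is void when $r=2$, as in ridge-regularized logistic regression. In general it cannot be dropped (Proposition 12). If the other inequality in (4) fails, part (ii) gives information $O(\rho^2\ell)$, which tends to zero for every power regularizer. So for ridge-regularized logistic regression, the minimax ld-CMI is determined for all $d$, all $\tau$ and all $n\ge Cn_\varepsilon$, up to constant factors and an additive $O(\varepsilon\ln(1/\varepsilon))$.

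**An Example.** The following heuristic explains the two rates. Take $\phi(t)=-t$, $g=\|\theta\|^2/2$ and $n\gg\max\{d,1/\varepsilon\}$. The learner can afford to add noise of variance $\varepsilon/d$ to each coordinate of $\bar Z$. Then $X_i$ contains a signal of about $\sigma_i/n$, masked by variance of order $\varepsilon/d+\tau^2$. The $n$ signal-to-noise ratios sum to about $1/(\varepsilon n/d+n\tau^2)\asymp\Psi_n$. An observer who knows $\Delta$ also knows that $X$ lies in a $d$-dimensional subspace. Projecting onto it replaces the noise energy $n\tau^2$ by $d\tau^2$, which gives $\Psi_d$.

## 4 What the two rates mean for loss-difference CMI bounds

The bound of Wang and Mao (2023, Theorem 3.1) on the generalization gap is the range of the loss times
$$\mathcal B=\frac1n\sum_i\sqrt{2I(X_i;U_i\mid\widetilde Z)}.$$

**Corollary 4.** *Let $\varepsilon\le\varepsilon_0$ and $n\ge Cn_\varepsilon$.*

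*(i) At $\tau=0$ and for admissible $(n,d)$, all five quantities in (2) have minimax value $\asymp n_\varepsilon\min\{1,d/n\}$. At $n\asymp n_\varepsilon$ this is $\min\{n,d\}$.*

*(ii) Along a sequence of problems with $\varepsilon\to0$, accurate learners with $\sup_p\mathcal B\to0$ exist if and only if $\min\{d,n_\varepsilon\}=o(n)$.*

*Proof.* Part (i) follows from Theorem 3 and (2). For (ii), each pair carries less than one nat, so $\mathcal I^{\rm ld}/n\le\mathcal B\le(2\mathcal I^{\rm ld}/n)^{1/2}$ at $\tau=0$. Theorem 3(ii) gives $\mathcal I^{\rm ld}\le C\min\{d,n_\varepsilon\}$, which proves sufficiency. Suppose instead that $\min\{d,n_\varepsilon\}/n$ is bounded below along a subsequence. Then (4) eventually holds there, and Theorem 3(i) gives $\sup_p\mathcal I^{\rm ld}=\Omega(n)$. ∎

In particular, accuracy forces information of order $n$ only if $d\gtrsim n$, with no logarithmic slack.

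## 5 Proof of Theorem 3: moments at most laws and two learners

### 5.1 Architecture and the Prior

We bound the correlation of $X$ with the signs, and its energy, at individual laws (Proposition 6). Lemma 5 converts these bounds into information. For the upper bounds we reduce learning to mean estimation through a Lipschitz map (Lemma 10).

Put $B=(2A+6+H)/b$, $v=B^2/n_\varepsilon$ and $\kappa=1/v-1$. We take $\varepsilon_0$ small enough that $\ell\ge2$ and $\kappa\ge2$, so that $\kappa\asymp n_\varepsilon$. Under $\Pi$ the coordinates of $p$ are independent with density proportional to $(1-t^2)^{\kappa/2-1}$ on $(-1,1)$. They satisfy $\mathbb Ep_k^2=v$ and $\mathbb Ep_k^4=3v^2/(1+2v)$. The normalized length $y=\|\mu\|/\sqrt v$ therefore has
$$\mathbb Ey^2=1,\qquad\mathbb Ey^4\le3,\qquad\mathbb Ey\ge(\mathbb Ey^2)^{3/2}(\mathbb Ey^4)^{-1/2}>\tfrac12,\tag{5}$$
where the last step is Hölder's inequality. For a set $E$ with $\Pi(E)>0$, $\mathbb E_E$ denotes expectation when $p$ is drawn from $\Pi(\cdot\mid E)$.

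### 5.2 The Transfer Lemma

Both parts of the next lemma are classical.

**Lemma 5.** *(a) If each $\psi_i$ is a square-integrable function of an observation $O_i$, then*
$$\sum_iI(O_i;U_i)\ge\frac{(\mathbb E\langle\sigma,\psi\rangle)^2}{2\,\mathbb E\|\psi\|^2}.$$
*(b) Let $V$ be a random vector, and let $G'$ be standard Gaussian and independent of $(V,U,\mathcal C)$. For every $\nu>0$ and every function $x$ of $\mathcal C$,*
$$I(V+\nu G';U\mid\mathcal C)\le\frac{\mathbb E\|V-x(\mathcal C)\|^2}{2\nu^2}.$$

*Proof.* Pinsker's inequality gives $I(O_i;U_i)\ge\frac12\mathbb E(\mathbb E[\sigma_i\mid O_i])^2$, and Cauchy–Schwarz gives (a). In (b), the information is at most the expected divergence of $\mathcal N(V,\nu^2I)$ from $\mathcal N(x(\mathcal C),\nu^2I)$. ∎

Let $Q$ be the orthogonal projector onto the column space of $\Delta$. It depends only on $\widetilde Z$ and has rank at most $d$. Apply (a) with $O_i=Y_i$ and $\psi=Y$, and then with $O_i=(Y,\widetilde Z)$ and $\psi=QY$. Since $\sum_iI(Y,\widetilde Z;U_i)\le\mathcal I^{\rm cand}$, at each law
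$$\mathcal I^{\rm ind}\ge\frac{(\mathbb E_p\langle\sigma,X\rangle)^2}{2(\mathbb E_p\|X\|^2+n\tau^2)},\qquad\mathcal I^{\rm cand}\ge\frac{(\mathbb E_p\langle Q\sigma,X\rangle)^2}{2(\mathbb E_p\|X\|^2+d\tau^2)}.\tag{6}$$

### 5.3 The Moment Bounds

**Proposition 6 (Moments at most laws).** *Let $\varepsilon\le\varepsilon_0$ and let $(n,d)$ be admissible. Every accurate learner has $n\ge cn_\varepsilon$. It also has a set $\mathcal P$, of the measure stated in Theorem 3(i), on which*
$$\mathbb E_p\langle\sigma,X\rangle\ge c\,n_\varepsilon\varepsilon(1+y^2),\qquad\mathbb E_p\|X\|^2\le C\rho^2(1+n/d)(1+y^2).$$
*If $H=0$ or $n\le e^{1/\varepsilon}$, the first bound also holds for $\mathbb E_p\langle Q\sigma,X\rangle$.*

The proof uses three tools, proved in Appendix A. Let $\zeta=\sum_i(Z_i^{\rm tr}-\mu)-\kappa\mu$.

**Lemma 7 (Fingerprinting under a conditioned prior).** *Let $\Upsilon\in\mathbb R^d$ be a bounded function of $(S_n,R)$. For every $\kappa>0$ and every set $E$ with $\Pi(E)>0$,*
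$$(\mathbb E_E\langle\Upsilon,\zeta\rangle)^2\le\frac{2(n+\kappa)}d\,\mathbb E_E\|\Upsilon\|^2\,\ln\frac1{\Pi(E)}.$$
*Moreover, if $\kappa\ge2$, then $\Pi(y\notin[\frac12,2])\le2e^{-cd}$.*

The case $\Pi(E)=1$ is the identity of Steinke and Ullman (2017).

Let $\xi_{j,i}=Z_{j,i}-\mu$, and let $\Xi$ be the $2n\times d$ matrix with these rows.

**Lemma 8 (Operator norms).** *At every $p$ and for $t\ge1$, the $L^t$ norms of $\|\Xi\|_{\rm op}^2$ and $\|\Delta\|_{\rm op}^2$ are at most*
$$\frac{2n}d+C\,\frac{\sqrt{n(d+t)}+d+t}d.$$

To describe the nonlinear part of the release, define
$$u(m,s)=\phi(m+s)-\phi(m)-\phi'(m)s,\qquad\Gamma_i(\theta,m)=u(m,\langle\theta,\xi_{1,i}\rangle)-u(m,\langle\theta,\xi_{0,i}\rangle).$$
At a fixed law, the candidates determine a seminorm on $\mathbb R^n$,
$$N(a)=\sup_{\theta\in W,\ |m|\le1}\frac{|\langle a,\Gamma(\theta,m)\rangle|}{\varepsilon+\|\theta\|^2}.$$

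**Lemma 9 (Cancellation in the remainder).** *If $n\le d/\varepsilon^2$, then at every $p$*
$$\|N(\sigma)\|_{L^\ell}\le CH\big(\sqrt{n\ell/d}+\ell\big),\qquad\|N(Q\sigma)\|_{L^\ell}\le CH\big(\sqrt{n\ell/d}+\ell\sqrt{\ell+\ln n}\big).$$

The learner may depend on these random quantities in any way. We handle this with Hölder's inequality: if $V\ge0$, $0\le\omega\le4$ and $\mathbb E\omega\le w$, then for $t>1$
$$\mathbb E[V\omega]\le(4/w)^{1/t}\,w\,\|V\|_{L^t}.\tag{7}$$
For $t=\ell$ and $w\ge\varepsilon$, the first factor is at most $2e$.

**Step 1: Localization and Alignment.** Write $m=\langle\widehat\theta,\mu\rangle$. Convexity gives $F_p(\theta)\ge\phi(0)+g(\theta)-b\langle\theta,\mu\rangle$. Comparing the learner with $\theta=0$ shows that $\mathbb E_pg(\widehat\theta)\le\varepsilon+b\|\mu\|\,\mathbb E_p\|\widehat\theta\|$.

Now use (3) with $\theta'=0$, noting that $J_g(\theta,0)\le g(\theta)$. The number $x=(\mathbb E_p\|\widehat\theta\|^2)^{1/2}/\rho$ satisfies $x^2\le A(2+b\sqrt{n_\varepsilon}\|\mu\|x)$. Hence
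$$\mathbb E_p\|\widehat\theta\|^2\le C\rho^2(1+n_\varepsilon\|\mu\|^2)\le C\rho^2(1+y^2).\tag{8}$$
The lower bounds use the second condition in (3) only through (8).

Next compare with $\theta_c=\rho\mu/\|\mu\|$, or with $0$ if $\mu=0$. We have $\rho\|\mu\|=B\varepsilon y$ and $\mathbb E_p\langle\theta_c,Z\rangle^2\le\rho^2(\|\mu\|^2+1/d)$. Also $H\rho^2/d\le H\varepsilon$ by (4). The bound $\phi(t)\le\phi(0)-bt+Ht^2/2$ then gives
$$F_p(\theta_c)\le\phi(0)+(A+H/2)\varepsilon-bB\varepsilon y+C\varepsilon^2y^2.$$
Accuracy gives $\phi(0)-b\,\mathbb E_pm\le F_p(\theta_c)+\varepsilon$. By the choice of $B$,
$$b\,\mathbb E_pm\ge\varepsilon\big[2+bB(y-\tfrac12)\big]-C\varepsilon^2y^2.$$
Furthermore $-\phi'(m)m\ge bm-Hm^2$, and $\mathbb E_pm^2\le C\varepsilon^2(1+y^4)$ by (8).

Let $E$ be either the whole cube or a subset of the shell $\{\frac12\le y\le2\}$ of positive measure. Using (5) in the first case, we obtain for small $\varepsilon_0$
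$$b\,\mathbb E_Em\ge\varepsilon,\qquad\mathbb E_E[-\phi'(m)m]\ge\varepsilon,\qquad\mathbb E_E\|\widehat\theta\|^2\le C\rho^2.\tag{9}$$
On the whole cube, Lemma 7 with $\Upsilon=\widehat\theta$ and Cauchy–Schwarz give
$$\kappa\varepsilon/b\le\mathbb E_\Pi\Big\langle\widehat\theta,\sum_i(Z_i^{\rm tr}-\mu)\Big\rangle\le C\rho\sqrt n.$$
Thus $n\ge cn_\varepsilon$. In particular $\kappa\le Cn$ and $\ell\le Cn$.

**Step 2: The Signal at Most Laws.** Expanding the link at $m$ gives the exact decomposition
$$X=\phi'(m)\Delta\widehat\theta+\Gamma(\widehat\theta,m).\tag{10}$$
The ghosts are independent of $\widehat\theta$, so the first term has signed mean
$$M(p):=\mathbb E_p\langle\sigma,\phi'(m)\Delta\widehat\theta\rangle=\mathbb E_p\big[-\phi'(m)\big(\kappa m+\langle\widehat\theta,\zeta\rangle\big)\big].$$

Lemma 7 does not apply to $\phi'(m)\widehat\theta$, because $m$ depends on $p$. We replace $m$ by $\widehat m=n\langle\widehat\theta,\bar Z\rangle/(n+\kappa)$. Since $\langle\widehat\theta,\zeta\rangle=(n+\kappa)(\widehat m-m)$ and $\phi'$ is nondecreasing,
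$$-\phi'(m)\langle\widehat\theta,\zeta\rangle\ge-\phi'(\widehat m)\langle\widehat\theta,\zeta\rangle.$$
Lemma 7 with $\Upsilon=\phi'(\widehat m)\widehat\theta$ now gives, for every $E$ as in (9),
$$\mathbb E_EM(p)\ge\kappa\varepsilon-C\rho\sqrt{\frac nd\ln\frac1{\Pi(E)}}.\tag{11}$$

Define $\mathcal P=\{p:M(p)\ge\kappa\varepsilon(1+y^2)/10\}$. On the whole cube, (11) gives $\mathbb E_\Pi M\ge\kappa\varepsilon$, whereas the threshold has mean $\kappa\varepsilon/5$. So $\Pi(\mathcal P)>0$.

Now let $E$ be the part of the shell outside $\mathcal P$. On $E$ we have $M\le\kappa\varepsilon/2$. If $\Pi(E)>0$, then (11) and $\kappa\varepsilon/\rho\asymp\sqrt{n_\varepsilon}$ give $\ln(1/\Pi(E))\ge cdn_\varepsilon/n$. The complement of the shell has mass at most $2e^{-cd}$, and $n_\varepsilon/n\le C$. Therefore $\Pi(\mathcal P)\ge1-3e^{-cdn_\varepsilon/n}$.

**Step 3: The Remainder.** The first term of (10) lies in the range of $Q$. So for both $a=\sigma$ and $a=Q\sigma$,
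$$\mathbb E_p\langle a,X\rangle=M(p)+\mathbb E_p\langle a,\Gamma(\widehat\theta,m)\rangle.$$
If $H=0$, the last term vanishes. Otherwise (7) and (8) bound its absolute value by
$$\mathbb E_p\big[N(a)(\varepsilon+\|\widehat\theta\|^2)\big]\le C\rho^2(1+y^2)\|N(a)\|_{L^\ell}\le C\kappa\varepsilon(1+y^2)\cdot\varepsilon\|N(a)\|_{L^\ell}.$$
Apply Lemma 9 and (4), using $\ln n\le1/\varepsilon$ when $a=Q\sigma$. This gives
$$\varepsilon\|N(a)\|_{L^\ell}\le C\big(C_0^{-1/2}+\ell\sqrt\varepsilon\big).$$
For large $C_0$ and small $\varepsilon_0$, the remainder is thus at most $\kappa\varepsilon(1+y^2)/20$. This proves both signed bounds on $\mathcal P$.

**Step 4: Energy.** The link is $L$-Lipschitz, so $\|X\|\le L\|\Delta\|_{\rm op}\|\widehat\theta\|$. Since $\ell\le Cn$, Lemma 8 bounds the $L^\ell$ norm of $\|\Delta\|_{\rm op}^2$ by $C(1+n/d)$. The energy bound follows from (7) and (8). This proves Proposition 6. ∎

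### 5.4 The Two Learners

The exact minimizer $\theta_p^*$ need not be a Lipschitz function of $\mu_p$. Part (b) of the next lemma supplies an approximate minimizer that is. Part (a) is from Yueksel (2026). Both are proved in Appendix B.

**Lemma 10.** *(a) The map $\Phi$ is $(L+H)\|\Delta\|_{\rm op}$-Lipschitz on $W$.*

*(b) There is a map $T:\mathbb R^d\to W$ with Lipschitz constant $\Lambda\le C\rho\sqrt{n_\varepsilon}$ such that, for all $x$ and $p$,*
$$F_p(T(x))-F_p(\theta_p^*)\le\varepsilon/2+C\varepsilon n_\varepsilon\|x-\mu_p\|^2.$$

Fix $\delta^2=c/n_\varepsilon$ with $c$ small. Then $T(\widetilde\mu)$ is accurate whenever the estimator $\widetilde\mu$ satisfies $\mathbb E_p\|\widetilde\mu-\mu\|^2\le\delta^2$ at every $p$. Assume $n\ge2/\delta^2$. We use two estimators.

*Subsampling*, as in Attias et al. (2024). Let $\widetilde\mu$ be the mean of the first $\lceil\delta^{-2}\rceil$ training points. Given $\widetilde Z$, it depends on that many bits, so $I(\widehat\theta;U\mid\widetilde Z)\le Cn_\varepsilon$.

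*The noisy mean*, as in Feldman et al. (2026). Let $\widetilde\mu=\bar Z+\nu R$, with $R\sim\mathcal N(0,I_d)$ and $\nu^2=\delta^2/(2d)$. We apply Lemma 5(b) three times. First, with $V=\bar Z$ and reference $\mu$,
$$I(\widehat\theta;U\mid\widetilde Z)\le\frac1{2n\nu^2}\le C\,\frac{dn_\varepsilon}n.\tag{12}$$

The second application is a stability argument of the kind used by Steinke and Zakynthinou (2020). Fix $i$ and condition on $\mathcal C=(\widetilde Z,U_{-i},R)$. As $U_i$ is independent of $\mathcal C$, we have $I(Y_i;U_i\mid\widetilde Z)\le I(Y_i;U_i\mid\mathcal C)$. Flipping $U_i$ moves $\widetilde\mu$ by at most $2/n$, and hence $X_i$ by at most $4L\Lambda/n$. With the midpoint of the two values as reference,
$$\mathcal I^{\rm ld}\le n\,\frac{(2L\Lambda/n)^2}{2\tau^2}\le C\,\frac{n_\varepsilon\rho^2}{n\tau^2}.\tag{13}$$

Third, condition on $(\widetilde Z,R)$ and use the reference $\Phi(T(z_c+\nu R))$, where $z_c$ is the mean of all candidates. The vector $\bar Z-z_c=-\Delta^\top\sigma/(2n)$ has conditional second moment $\sum_i\|\Delta_i\|^2/(4n^2)\le1/n$. Lemmas 8 and 10 give
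$$\mathcal I^{\rm cand}\le C\,\frac{\Lambda^2(1+n/d)}{n\tau^2}\le C\,\frac{n_\varepsilon\rho^2}{\min\{n,d\}\,\tau^2}.\tag{14}$$

### 5.5 Assembly

For (i), insert Proposition 6 into (6), and use $1+y^2\ge1$ and $(n_\varepsilon\varepsilon)^2=n_\varepsilon\rho^2$. This gives $\mathcal I^{\rm ind}\ge c\Psi_n$, and also $\mathcal I^{\rm cand}\ge c\Psi_d$ when $H=0$ or $n\le e^{1/\varepsilon}$. For $n\le d$, the claim for $\mathcal I^{\rm cand}$ follows from (2).

For (ii), note that $\min\{n_\varepsilon,\ dn_\varepsilon/n,\ n_\varepsilon\rho^2/(t\tau^2)\}\le3\Psi_t$. If $n>d$, the noisy mean satisfies both bounds at every $\tau$, by (12)–(14). If $n\le d$, the two profiles agree, and we take the learner with the smaller bound.

For (iii), convexity of $F_p-g$ gives $J_g(\theta,\theta_p^*)\le J_{F_p}(\theta,\theta_p^*)\le F_p(\theta)-F_p(\theta_p^*)$. So by (3),
$$\|\theta-\theta_p^*\|^2\le A\rho^2\Big(1+\frac{F_p(\theta)-F_p(\theta_p^*)}\varepsilon\Big).\tag{15}$$
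Hence $\mathbb E_p\|\widehat\theta-\theta_p^*\|^2\le2A\rho^2$. As in Step 4, Lemma 10(a) and (7) give $\mathbb E_p\|X-\Phi(\theta_p^*)\|^2\le C\rho^2(1+n/d)$. Lemma 5(b) and the bound $\mathcal I^{\rm cand}\le n\ln2$ complete the proof. ∎

## 6 Exceptional laws and a dimension condition are needed

The proofs for this section and the next are in Appendix C. The first construction adapts Hodges's superefficient estimator (see Le Cam, 1953).

**Proposition 11 (No single law is hard).** *Let $\varepsilon\le\varepsilon_0$ and $n\ge Cn_\varepsilon$, and fix any $p_0$. Some accurate learner has*
$$I(\widehat\theta;U\mid\widetilde Z)\le C(d+n_\varepsilon)e^{-d}$$
*at every $p$ with $\|\mu_p-\mu_{p_0}\|\le c/\sqrt{n_\varepsilon}$. For $p_0=0$, these laws have $\Pi$-measure at least $e^{-Cd}$.*

In the regime $n\asymp n_\varepsilon\lesssim d$, this settles the single-law question. No law chosen in advance forces information from all accurate learners. A law drawn from $\Pi$ forces it from any given learner except with probability $e^{-\Omega(d)}$, and the order of this exponent is optimal.

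**Proposition 12 (Very low dimension).** *Suppose in addition that $\phi$ is $h$-strongly convex on $[-1,1]$, and let all constants depend also on $h$. Let $\varepsilon\le\varepsilon_0$, $d\le\varepsilon n_\varepsilon$ and $Cd/\varepsilon\le n\le d/(C_0\varepsilon^2\ell)$. Then at $\tau=0$ all five quantities in (2) have minimax value $\asymp d^2/(n\varepsilon)$.*

For $d\ll\varepsilon n_\varepsilon$ this is of smaller order than $dn_\varepsilon/n$, so the first inequality in (4) is needed. For the logistic, exponential and squared links, Corollary 4(i) extends to these dimensions with $n_\varepsilon$ replaced by $\min\{n_\varepsilon,d/\varepsilon\}$.

## 7 Loss differences attain the model-level constant

**Proposition 13 (Exact constant).** *Let $\phi(t)=-t$, $g=\|\theta\|^2/2$ and $\tau=0$. Suppose that $\varepsilon\to0$, $n\varepsilon\to\infty$ and $n/d\to\infty$. Then $\mathcal I^{\rm ld}$, $\mathcal I^{\rm cand}$ and $I(\widehat\theta;U\mid\widetilde Z)$ all have minimax value*
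$$(1+o(1))\,\frac d{8\varepsilon n}.$$

So in this regime, observing one loss difference per pair instead of the model does not reduce the minimax information even by a constant factor. Noise does separate the observers. By Theorem 3, for $\tau\ge\rho\sqrt n/d$ the minimax value of $\mathcal I^{\rm cand}$ exceeds that of $\mathcal I^{\rm ld}$ by a factor of order $n/d$.

## 8 Limitations and outlook

By (2), Theorem 3 determines the minimax $\mathcal I^{\rm joint}$ when $d\gtrsim n$ or $\tau\lesssim\rho/\sqrt d$. Elsewhere we only place it between the two rates. For curved links outside (4), our only lower bound is the noiseless one of Proposition 12. We do not know whether the condition $n\le e^{1/\varepsilon}$ can be removed; it is used only for $\mathcal I^{\rm cand}$ with a curved link and $n>d$.

The prior $\Pi$ concentrates near the zero-mean law, and "most laws" refers to this prior. The learners of Section 5.4 are shown to be accurate on the product family only, and we make no claim about their running time.

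## References

- J. Altschuler and S. Chewi (2024). Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.
- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy (2024). Information complexity of stochastic convex optimization: applications to generalization and memorization. arXiv:2402.09327.
- M. Bun, J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. STOC.
- V. Feldman, X. Lyu and K. Talwar (2026). Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
- M. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. 22.
- L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. Univ. California Publ. Statist. 1.
- R. Livni (2023). Information theoretic lower bounds for information theoretic upper bounds. NeurIPS.
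- D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
- M. Sefidgaran, K. Nadjahi and A. Zaidi (2025). Tighter CMI-based generalization bounds via stochastic projection and quantization. arXiv:2510.23485.
- T. Steinke and J. Ullman (2017). Tight lower bounds for differentially private selection. FOCS.
- T. Steinke and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. COLT; arXiv:2001.09122.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- S. Voitovych, M. Haghifam, I. Attias, G. K. Dziugaite, R. Livni and D. M. Roy (2025). On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.
- Z. Wang and Y. Mao (2023). Tighter information-theoretic generalization bounds from supersamples. ICML.
- H. Yueksel (2026). An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

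## A Probability tools

Say that $V$ has *scale* $K$ if $\mathbb Ee^{|V|/K}\le2$. We use three standard facts.

1. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), in moment form: independent centred variables $V_i$ of scale $K$ satisfy $\|\sum_ia_iV_i\|_{L^t}\le CK(\sqrt t\|a\|+t\|a\|_\infty)$ for $t\ge1$.
2. By Hoeffding's lemma, $\langle\theta,\xi_{j,i}\rangle$ is sub-Gaussian with variance proxy $\|\theta\|^2/d$. So its square has scale $C\|\theta\|^2/d$, with or without centring. The same holds for $\langle\theta,\Delta_i\rangle^2$.
3. The maximum of at most $e^t$ nonnegative variables has $L^t$ norm at most $e$ times the largest of their $L^t$ norms.

### A.1 Proof of Lemma 7

We first show that $\zeta$ is sub-Gaussian under the posterior. The translation argument is the known one for the score of a smooth density (see Altschuler and Chewi, 2024).

Write $p_k=\tanh\eta_k$. The prior density of $\eta_k$ is proportional to $(\cosh\eta_k)^{-\kappa}$, and a sign $x$ has likelihood $e^{x\eta_k}/(2\cosh\eta_k)$. Given $(S_n,R)$, the $\eta_k$ are therefore independent, with densities proportional to $e^{-V_k}$, where
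$$V_k(\eta)=(n+\kappa)\ln\cosh\eta-n\sqrt d\,\bar Z_k\,\eta.$$
Here $-V_k'(\eta_k)=\sqrt d\,\zeta_k$ and $V_k''\le n+\kappa$. For every real $t$,
$$\int e^{-V_k(\eta)}d\eta=\int e^{-V_k(\eta+t)}d\eta\ge\int e^{-V_k(\eta)-tV_k'(\eta)-(n+\kappa)t^2/2}\,d\eta.$$
Take $t=\lambda\Upsilon_k/\sqrt d$, multiply over $k$, and average over $(S_n,R)$. For every real $\lambda$ we get
$$\mathbb E_\Pi\exp\Big\{\lambda\langle\Upsilon,\zeta\rangle-\frac{\lambda^2(n+\kappa)}{2d}\|\Upsilon\|^2\Big\}\le1.$$

We now change measure, in the manner of Russo and Zou (2016). Under $\mathbb E_E$ the same expectation is at most $1/\Pi(E)$. By Jensen's inequality,
$$\lambda\,\mathbb E_E\langle\Upsilon,\zeta\rangle-\frac{\lambda^2(n+\kappa)}{2d}\,\mathbb E_E\|\Upsilon\|^2\le\ln\frac1{\Pi(E)}.$$
Maximizing over $\lambda$ proves the first claim.

With no data, the translation argument shows that $p_k$ is sub-Gaussian with variance proxy $1/\kappa\le2v$. So $y^2$ is an average of $d$ independent variables with mean one and bounded scale. Bernstein's inequality gives $\Pi(|y^2-1|>3/4)\le2e^{-cd}$. ∎

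### A.2 Proof of Lemma 8

We have $\mathbb E\Delta^\top\Delta\preceq(2n/d)I$. The operator norm of $\Delta^\top\Delta-\mathbb E\Delta^\top\Delta$ is at most twice the maximum of $\big|\|\Delta\theta\|^2-\mathbb E\|\Delta\theta\|^2\big|$ over a $1/4$-net of the sphere. Such a net exists with at most $9^d\le e^{3d}$ points. Facts 1–3, with exponent $t+3d$, give the claim. The proof for $\Xi$ is the same. ∎

### A.3 Proof of Lemma 9

We first prove that, for every deterministic $a\in\mathbb R^n$,
$$\|N(a)\|_{L^\ell}\le CH\big(\|a\|\sqrt{\ell/d}+\ell\|a\|_\infty\big).\tag{16}$$

*On a net.* Fix $(\theta,m)$. The $\Gamma_i(\theta,m)$ are independent and symmetric. They have scale $CH\|\theta\|^2/d$, because $0\le u(m,s)\le Hs^2/2$.

Take the product of an $\varepsilon^3$-net of $W$ and an $(\varepsilon^3/\sqrt d)$-net of $[-1,1]$. It can be chosen with at most $(3/\varepsilon^3)^d\cdot3\sqrt d/\varepsilon^3\le e^{9d\ell}$ points. By Facts 1 and 3 with $t=9d\ell$, the maximum over this net of the ratio that defines $N(a)$ satisfies (16).

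*Off the net.* From $u(m,s)=\int_0^s(\phi'(m+x)-\phi'(m))\,dx$ we get
$$|u(m,s)-u(m',s')|\le H(|s|+|s'|)|s-s'|+2H|s'||m-m'|.$$
Let $(\theta',m')$ be the net point that approximates $(\theta,m)$. Summing over the $2n$ candidates and using Cauchy–Schwarz,
$$\|\Gamma(\theta,m)-\Gamma(\theta',m')\|_1\le2H\varepsilon^3\big(\|\Xi\|_{\rm op}^2+\sqrt{2n/d}\,\|\Xi\|_{\rm op}\big).$$
By Lemma 8 and $n/d\le\varepsilon^{-2}$, the right side has $L^\ell$ norm at most $CH\varepsilon$. The denominator in $N$ is at least $\varepsilon$, so this error contributes at most $CH\|a\|_\infty$. Finally $\varepsilon+\|\theta'\|^2\le2(\varepsilon+\|\theta\|^2)$, so moving the denominator to the net point costs a factor of at most two. This proves (16).

*Random weights.* The signs are independent of the candidates, so (16) with $a=\sigma$ gives the first bound of the lemma.

For the second, let $\gamma\sim\mathcal N(0,I_n)$ be independent of everything else. Condition on $\widetilde Z$, so that $Q$ is fixed and $N^\ell$ is a fixed convex function. The vector $(\sigma_i|\gamma_i|)_i$ is standard Gaussian and has conditional mean $\sqrt{2/\pi}\,\sigma$ given $\sigma$. Also $\mathbb E[\gamma\mid Q\gamma]=Q\gamma$. Two applications of Jensen's inequality, followed by averaging over $\widetilde Z$, give
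$$\|N(Q\sigma)\|_{L^\ell}\le\sqrt{\pi/2}\,\|N(Q\gamma)\|_{L^\ell}\le\sqrt{\pi/2}\,\|N(\gamma)\|_{L^\ell}.$$
Now apply (16) conditionally on $\gamma$. The $L^\ell$ norms of $\|\gamma\|$ and $\|\gamma\|_\infty$ are at most $C\sqrt{n+\ell}$ and $C\sqrt{\ell+\ln n}$, which gives the claim. ∎

## B Proof of Lemma 10

Let $\mathcal M=[-1/\sqrt d,1/\sqrt d]^d$. In this appendix we index risks and minimizers by the mean $\mu\in\mathcal M$.

For $\theta,\theta'\in W$ put $\chi(z)=\phi(\langle\theta,z\rangle)-\phi(\langle\theta',z\rangle)$. Its gradient is
$$\nabla\chi(z)=\phi'(\langle\theta,z\rangle)(\theta-\theta')+\big(\phi'(\langle\theta,z\rangle)-\phi'(\langle\theta',z\rangle)\big)\theta'.$$
Integrating along a segment, for $z,z'\in\mathcal M$,
$$|\chi(z)-\chi(z')|\le L|\langle\theta-\theta',z-z'\rangle|+H\|\theta-\theta'\|\,|\langle\theta',z-z'\rangle|.\tag{17}$$
Apply this to each pair and take the Euclidean norm over $i$. This proves (a).

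*Dependence of the risk on the mean.* The function $\mu\mapsto\mathbb E_\mu\chi(Z)$ is multi-affine. Its $k$-th partial derivative is an average of difference quotients of $\chi$ in direction $k$. By (17), this derivative is at most $L|\theta_k-\theta_k'|+H\|\theta-\theta'\||\theta_k'|$ in absolute value. The gradient thus has norm at most $(L+H)\|\theta-\theta'\|$. It follows that
$$F_\mu-F_{\mu'}\ \text{ is }\ (L+H)\|\mu-\mu'\|\text{-Lipschitz on }W.\tag{18}$$

*A Lipschitz approximation of the minimizer.* By (18) and the optimality of $\theta_{\mu'}^*$ for $F_{\mu'}$,
$$F_\mu(\theta_{\mu'}^*)-F_\mu(\theta_\mu^*)\le(L+H)\|\mu-\mu'\|\,\|\theta_\mu^*-\theta_{\mu'}^*\|.$$
Insert this into (15), whose derivation used only Assumption 2, and solve the quadratic inequality:
$$\|\theta_\mu^*-\theta_{\mu'}^*\|\le C\rho\big(1+\sqrt{n_\varepsilon}\|\mu-\mu'\|\big).$$
So $\mu\mapsto\theta_\mu^*$ is $C\rho\sqrt{n_\varepsilon}$-Lipschitz on a maximal $n_\varepsilon^{-1/2}$-separated subset of $\mathcal M$.

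By Kirszbraun's theorem (1934), a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant. Let $K$ be such an extension. Passing through the point of the separated set nearest to $\mu$,
$$\|K(x)-\theta_\mu^*\|\le C\rho\big(1+\sqrt{n_\varepsilon}\|x-\mu\|\big).\tag{19}$$

*From distance to risk.* Since $g$ need not be smooth, (19) does not yet bound the excess risk. We add one proximal step. Let $\lambda=\alpha\varepsilon/\rho^2$ for a small constant $\alpha$, and for $x\in\mathcal M$ define
$$T(x)=\operatorname*{arg\,min}_{\theta\in W}\ F_x(\theta)+\frac\lambda2\|\theta-K(x)\|^2.$$
The objectives at $x$ and $x'$ are $\lambda$-strongly convex. By (18), their difference is Lipschitz in $\theta$ with constant $(L+H+\lambda\operatorname{Lip}K)\|x-x'\|$. Hence
$$\operatorname{Lip}T\le(L+H)/\lambda+\operatorname{Lip}K\le C\rho\sqrt{n_\varepsilon}.$$

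Strong convexity also gives, with $s=\|T(x)-\theta_\mu^*\|$,
$$F_x(T(x))-F_x(\theta_\mu^*)\le\frac\lambda2\|K(x)-\theta_\mu^*\|^2-\frac\lambda2s^2.$$
By (18), replacing $F_x$ by $F_\mu$ adds at most $(L+H)\|x-\mu\|s$. Maximizing over $s$,
$$F_\mu(T(x))-F_\mu(\theta_\mu^*)\le\frac\lambda2\|K(x)-\theta_\mu^*\|^2+\frac{(L+H)^2}{2\lambda}\|x-\mu\|^2.$$
By (19), for small enough $\alpha$ this is at most $\varepsilon/2+C\varepsilon n_\varepsilon\|x-\mu\|^2$. Composing $T$ with the projection onto $\mathcal M$ extends it to $\mathbb R^d$ and preserves both properties. ∎

## C Proofs for Sections 6 and 7

### C.1 Proof of Proposition 11

Let $\delta$ be as in Section 5.4, let $n_1=\lceil128/\delta^2\rceil$, and let $\bar Z'$ be the mean of the first $n_1$ training points. Set $\widetilde\mu=\mu_{p_0}$ if $\|\bar Z'-\mu_{p_0}\|\le\delta/2$, and $\widetilde\mu=\bar Z'$ otherwise. Its root-mean-square error is at most $\delta/2+n_1^{-1/2}\le\delta$ at every law. So $T(\widetilde\mu)$ is accurate.

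The coordinates of $\sqrt{n_1d}\,(\bar Z'-\mu)$ are independent and sub-Gaussian with variance proxy one. Each such variable $V$ has $\mathbb Ee^{V^2/4}\le\sqrt2$. Markov's inequality gives
$$\mathbb P(\|\bar Z'-\mu\|>\delta/4)\le2^{d/2}e^{-2d}\le e^{-d}.$$
Hence, if $\|\mu-\mu_{p_0}\|\le\delta/4$, then $\widetilde\mu=\mu_{p_0}$ except with probability $e^{-d}$. Given $\widetilde Z$, the estimator takes at most $2^{n_1}$ values. Its conditional entropy is therefore at most $(d+1)e^{-d}+n_1e^{-d}\ln2$, which bounds the information.

Finally, $\Pi(\|\mu\|\le\delta/4)\ge\Pi(|p_1|\le\delta/4)^d$. The density of $p_1$ is symmetric and unimodal, and by Chebyshev's inequality it puts mass at least $3/4$ on $[-2\sqrt v,2\sqrt v]$. Since $\delta\asymp\sqrt v$, we get $\Pi(|p_1|\le\delta/4)\ge c$. ∎

### C.2 Proof of Proposition 12

*Lower bound.* We rerun Section 5.3 with the radius $\rho'=\sqrt{\varepsilon d}\in[\sqrt\varepsilon,\rho]$, for which the sample-size scale is $n'_\varepsilon=d/\varepsilon$. The first condition in (3) holds for this radius, and so does (4). It remains to verify (8), which now reads
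$$\mathbb E_p\|\widehat\theta\|^2\le C(\varepsilon d+d^2\|\mu\|^2).$$
If $\|p\|^2=d\|\mu\|^2>1/2$, this follows from $\|\widehat\theta\|\le1$. Otherwise every coordinate of $Z$ has variance at least $1/(2d)$, so
$$F_p(\theta)\ge\phi(0)-b\langle\theta,\mu\rangle+\frac h{4d}\|\theta\|^2.$$
Comparison with $\theta=0$ gives $\frac h{4d}\mathbb E_p\|\widehat\theta\|^2\le\varepsilon+b\|\mu\|\,\mathbb E_p\|\widehat\theta\|$, which implies the required bound. Proposition 6 and (6) then give $\mathcal I^{\rm ind}\ge cn'_\varepsilon/(1+n/d)\ge cd^2/(n\varepsilon)$ at some law.

*Upper bound.* Let $\vartheta(p)=\big(\sqrt{(1+p_k)/2},\sqrt{(1-p_k)/2}\big)_{k\le d}\in\mathbb R^{2d}$. The squared Hellinger distance is subadditive over products, so
$$\sum_z\big(\sqrt{D_p(z)}-\sqrt{D_{p'}(z)}\big)^2\le\|\vartheta(p)-\vartheta(p')\|^2.$$
Put $\chi(z)=\phi(\langle\theta_{p'}^*,z\rangle)-\phi(\langle\theta_p^*,z\rangle)$ and $\mathcal E=\mathbb E_p\chi-\mathbb E_{p'}\chi$. Then $\mathcal E$ is the excess risk of $\theta_{p'}^*$ at $p$ plus the excess risk of $\theta_p^*$ at $p'$.

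By strong convexity of the link along the segment between the minimizers, the first excess risk is at least $\frac h2\mathbb E_p\langle\theta_p^*-\theta_{p'}^*,Z\rangle^2\ge\frac h{2L^2}\mathbb E_p\chi^2$. The second satisfies the same bound under $p'$. Cauchy–Schwarz gives
$$\mathcal E^2\le2\|\vartheta(p)-\vartheta(p')\|^2\,(\mathbb E_p\chi^2+\mathbb E_{p'}\chi^2).$$
Hence $\mathcal E\le(4L^2/h)\|\vartheta(p)-\vartheta(p')\|^2$.

Let $\widehat p=\sqrt d\,\bar Z$. An empirical frequency $\widehat\pi$ with mean $\pi>0$ satisfies $\mathbb E(\sqrt{\widehat\pi}-\sqrt\pi)^2\le\mathbb E(\widehat\pi-\pi)^2/\pi=(1-\pi)/n$, and the left side vanishes if $\pi=0$. So $\mathbb E\|\vartheta(\widehat p)-\vartheta(p)\|^2\le d/n$.

For a small constant $\alpha$, the learner adds Gaussian noise of variance $\alpha\varepsilon/(2d)$ to each coordinate of $\vartheta(\widehat p)$. It finds the nearest point $\vartheta(p')$ in a fixed finite $\sqrt{\alpha\varepsilon}$-net of the range of $\vartheta$, and it outputs $\theta_{p'}^*$. Its excess risk is at most $C(d/n+\alpha\varepsilon)\le\varepsilon$. Lemma 5(b), with reference $\vartheta(p)$, gives $I(\widehat\theta;U\mid\widetilde Z)\le d^2/(\alpha n\varepsilon)$. ∎

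### C.3 Proof of Proposition 13

Here the excess risk of $\theta$ is $\|\theta-\mu\|^2/2$.

*Upper bound.* Project $\bar Z+\nu R$ onto $W$, where $R$ is standard Gaussian and $d\nu^2=2\varepsilon-1/n$. This learner is accurate. As $\mathbb E\|\Delta_i\|^2\le2$, we have $\mathbb E\|\bar Z-z_c\|^2\le1/(2n)$. Lemma 5(b), with reference $z_c$, gives
$$I(\widehat\theta;U\mid\widetilde Z)\le\frac d{8\varepsilon n-4}.$$

*Lower bound.* Consider any accurate learner, and put $\psi_i=X_i+\langle\mu,\Delta_i\rangle=-\langle\widehat\theta-\mu,\Delta_i\rangle$. At a fixed law this is a function of $(X_i,\widetilde Z)$.

Use the beta prior with $v=\sqrt\varepsilon$ and $\kappa=1/v-1$. Lemma 7 on the whole cube and Cauchy–Schwarz give
$$\mathbb E_\Pi\langle\sigma,\psi\rangle=\kappa\,\mathbb E_\Pi\langle\widehat\theta,\mu\rangle\ge\kappa\big(v-\sqrt{2\varepsilon v}\big)=1-o(1).$$
So some $p$ has $\mathbb E_p\langle\sigma,\psi\rangle\ge1-o(1)$.

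At this $p$, apply (7) with $\omega=\|\widehat\theta-\mu\|^2$, $w=2\varepsilon$ and $t=\sqrt n$. Since $n\varepsilon\to\infty$, the factor $(2/\varepsilon)^{1/\sqrt n}$ tends to one. Since $n/d\to\infty$, Lemma 8 gives
$$\mathbb E_p\|\psi\|^2\le(1+o(1))\cdot2\varepsilon\cdot\frac{2n}d.$$
Lemma 5(a) with $O_i=(X_i,\widetilde Z)$ yields $\mathcal I^{\rm ld}\ge(1-o(1))\,d/(8\varepsilon n)$. The hierarchy (2) completes the proof. ∎
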